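# LIMITS OF HONEST BORROWING FOR TRAINABLE AND FROZEN STUDENTS IN DISCRETE-TIME SURVIVAL DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distillation from a fixed survival teacher can narrow a student's intervals for patient-specific survival probabilities. We determine how much narrowing is compatible with honesty, meaning nominal patient-averaged coverage throughout the student class. The time grid is fixed, and censoring is conditionally independent with probability of complete follow-up bounded below. Suppose that covariates are Gaussian and that the teacher is exactly right, has bounded logits for most patients, and fits in half the width of a ReLU student. For one hidden layer of $2H$ units, large $H$, and $d\ge3$ inputs, the shortest honest width has order $\sqrt{v/n}$ with $v=Hd\log H$, whenever $n\ge v^2$. For width $2W$ and large depth $L$, with $\max(d,L)\le W$, the same holds with $v=W^2L^2\log W$. Both rates are attained without the teacher, so no borrowing method gains more than a constant factor. Freezing the representation changes the answer. For $p$ fixed features, bounded logits, and $n\gtrsim p\log n$, we construct intervals that are honest for every teacher and covariate distribution. Their width is at most of order $\min\{\Delta+p^{1/4}/\sqrt n,\sqrt{p/n}\}$, where $\Delta$ is the unknown teacher error. This rate is optimal in the worst case over features.

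## 1 INTRODUCTION

A small target cohort gives imprecise estimates of individual survival probabilities, and an external teacher offers a way to sharpen them. Anonymous (2027) formulates survival distillation as a generalized posterior. For a regular student with an exact teacher, borrowing weight $\eta$ reduces posterior variance by a factor $1+\eta$ and sampling variance by $(1+\eta)^2$. In that paper's neural simulations, predictive selection of $\eta$ shortens intervals by up to 70%, but a mild calibration error lowers mean coverage to 79.62%. The paper leaves open coverage under teacher discrepancy and adaptive selection, as well as estimation of the discrepancy from target data.

A natural response is to look for a better selector or interval correction. We ask what any such method could achieve. The method may use the teacher in any way, but it must keep its coverage when the teacher is wrong. We require coverage only on average over patients, as in those simulations. We then ask how short its intervals can be when the teacher happens to be right.

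The answer depends on whether the student's hidden units are trainable. With fixed features, the teacher's error lies in a known linear space, and its size can be measured much more accurately than the error itself. Trainable units can place an error in any of a very large number of nearly orthogonal directions. For the networks studied here, checking the teacher is then as hard as learning the target law without it.

We make three contributions. First, under Gaussian covariates, we find the optimal honest width, including its logarithmic factor, for large shallow and deep ReLU students with spare width and $n$ at least the square of their complexity. It has the target-only order even under exact guidance. Second, in the same settings, we show that estimating the teacher's discrepancy has this same minimax rate. Third, for frozen representations with bounded logits and $n\gtrsim p\log n$, we construct honest intervals that adapt to the discrepancy and gain a factor of order $p^{1/4}$ under exact guidance. The construction also permits additional trainable units. All bounds are nonasymptotic.

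## 2 RELATED WORK

**External information and survival distillation.** Menon et al. (2021) analyze the bias–variance trade-off in distillation, and Deng et al. (2026) introduce guidance of discrete hazards on observed risk sets. The coverage theory of Anonymous (2027) concerns a fixed weight and a locally identifiable student. Our lower bounds apply to every interval rule and concern overparameterized students. When a uniformly most powerful test exists, strict error control excludes power gains from external data (Kopp-Schneider et al., 2020). That argument does not settle our question, because averaging coverage over patients does permit gains in other models (Cai et al., 2014; Armstrong et al., 2022).

**Honest and adaptive inference.** The fourth-root dependence on dimension, quadratic estimates of error, and the reduction from confidence sets to testing are classical (Li, 1989; Baraud, 2004; Robins & van der Vaart, 2006). Lee & Barber (2021) use our coverage criterion and obtain a width equal, in order, to the error of a supplied predictor plus $M^{1/4}/\sqrt n$ for nearly uniform covariates on $M$ points. Our frozen-student interval covers arbitrary features and covariate laws, with a logistic link and censoring. Its matching lower bound uses the standard cell construction found in their work. In highly sparse regression, testing can be as hard as estimation (Ingster et al., 2010; Nickl & van de Geer, 2013). This is the closest analogue of our neural result.

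**Statistical limits of neural networks.** Klusowski & Barron (2017) give estimation lower bounds for ridge combinations, and Bartlett et al. (2019) give nearly tight pseudodimension bounds. Neither determines the width possible at a particular, correctly guessed function. *Adaptive deep credible sets* (2026, Theorem C.6) uses a mixture over sign patterns to rule out honest adaptation to an oracle rate. Randomizing signs in a fixed $m$-dimensional space gives the scale $m^{1/4}/\sqrt n$. We also randomize the features and thereby reach the full pseudodimension rate. To our knowledge, these matching rates for finite networks are new. Our constructions draw on ridge functions with vanishing moments (Candès, 1999), nearly orthogonal ridge families (Song et al., 2017), bit extraction (Bartlett et al., 1998; 2019), and layerwise memorization (Yun et al., 2019).

## 3 HONEST INTERVALS UNDER TEACHER GUIDANCE

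### 3.1 Survival model and student classes

Fix $K$ intervals and a horizon $k_0\le K$. A patient has covariates $X\in\mathbb R^d$, event time $T\in\{1,\dots,K+1\}$, and censoring time $T^c\in\{1,\dots,K\}$. The two times are independent given $X$, and $\Pr(T^c=K\mid X)\ge\gamma>0$. We observe $n$ independent copies of $X$ and the indicators
$$A_k=1\{T\ge k,\ T^c\ge k\},\qquad \delta_k=A_k1\{T=k\}.$$
A logit vector $f=(f_1,\dots,f_K)$ determines hazards and survival by
$$\lambda_k(x)=\operatorname{expit}f_k(x),\qquad S_f(x)=\prod_{k\le k_0}\{1-\lambda_k(x)\}.\tag{1}$$
We call the law of $(X,T^c)$ the *design* and write $P_f$ for the law of one observation. The teacher is a fixed logit vector $g$, with hazards $\widetilde\lambda_k$. For a scalar function $e$, the vector $g+e$ has coordinates $g_k+e$.

A student class $\mathcal F$ gives the model $f\in\mathcal F^K$. We consider
$$\mathcal N_r=\Big\{x\mapsto b_0+\sum_{j=1}^r b_j(w_j^\top x+c_j)_+\Big\}$$
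and the class $\mathcal D_{W,L}$ of fully connected ReLU networks with $L$ hidden layers of width $W$ and an affine output. A frozen representation gives a linear space $\mathcal V$ of functions.

### 3.2 Coverage, width, and teacher discrepancy

An interval rule $I$ maps the target data and a new patient's covariates $X_0$ to an interval. It may be randomized and may use the teacher arbitrarily. This includes generalized posteriors with selected weights and priors, sandwich adjustments, and bootstrap corrections. Define
$$\operatorname{cvg}_f(I)=\Pr\nolimits_f\{S_f(X_0)\in I(X_0)\},\qquad \operatorname{len}_f(I)=\mathbb E_f|I(X_0)|.\tag{2}$$
Fix $\alpha\in(0,1/2)$. The rule is *honest* for $\mathcal F$ if $\operatorname{cvg}_f(I)\ge1-\alpha$ for every $f\in\mathcal F^K$. The shortest honest width under exact guidance is
$$\omega_n(g;\mathcal F)=\inf\{\operatorname{len}_g(I):I\text{ is honest for }\mathcal F\}.\tag{3}$$
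We measure teacher discrepancy on the survival and hazard scales by
$$\Delta_1(f)=\mathbb E|S_f(X)-S_g(X)|,\qquad \Delta_2(f)^2=\sum_k\mathbb E\{\lambda_k(X)-\widetilde\lambda_k(X)\}^2.$$

## 4 BORROWING LIMITS AND SURVIVAL-PROBABILITY UNCERTAINTY

Appendix A constructs the intervals, and Appendix B gives the formal statements and proofs. Write
$$\rho_n(v)=\min\{\sqrt{v/n},\ n^{-1/4}\}.$$

### 4.1 Trainable representation: exact guidance gains at most a constant

Let $X\sim N(0,I_d)$ with $d\ge3$. Fix a tolerance $\beta\in(0,1)$, and suppose that the teacher's logits are bounded outside a set of probability $\beta/4$. For all sufficiently large $r$ and every rule $I$, Theorem 2 gives
$$\operatorname{cvg}_g(I)+\inf_{e\in\mathcal N_r}\operatorname{cvg}_{g+e}(I)\le1+\beta+\frac{C\operatorname{len}_g(I)}{\rho_n(rd\log r)}.\tag{4}$$
Suppose a rule has 95% coverage at the exact teacher and width much smaller than $\rho_n(rd\log r)$. Then some target law, differing from the teacher by $r$ hidden units, brings its patient-averaged coverage down to about $0.05+\beta$ or less. The output weights of these units tend to zero as $n$ grows with $r$ and $d$ fixed. Equation (4) also holds for SiLU units, and Theorem 3 gives its deep counterpart.

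Proposition 1 attains these rates without a teacher. If the teacher fits in half the student's width and $n\ge v^2$, Corollary 4 yields
$$\omega_n(g;\mathcal F)\asymp\sqrt{\frac vn},\qquad v=\begin{cases}Hd\log H,&\mathcal F=\mathcal N_{2H},\quad d\ge3,\ H\ge r_0,\\ W^2L^2\log W,&\mathcal F=\mathcal D_{2W,L},\quad L\ge L_0,\ \max(d,L)\le W.\end{cases}\tag{5}$$
Here $r_0$ and $L_0$ are constants. The minimax error for estimating $\Delta_1$ has the same order. Thus measuring the size of the teacher's error is as hard as estimating the whole function $S_f$.

### 4.2 Frozen representation: the attainable borrowing gain

Now let the logits be bounded and belong to $\mathcal V+\mathcal N_r$, where $\dim\mathcal V\le p$ and $n\gtrsim p\log n$. For any teacher, Theorem 5 gives a rule that is honest under every design and satisfies
$$\operatorname{len}_f(I)\le C\min\left\{\Delta_2(f)+\sqrt{\frac{\sqrt p+rd\log n}{n}},\ \sqrt{\frac{p+rd\log(r+2)}{n}}\right\}.\tag{6}$$
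The rule does not know $\Delta_2(f)$, and the teacher need not belong to the student class. For $r=0$, exact guidance reduces the width from $\sqrt{p/n}$ to $p^{1/4}/\sqrt n$. Proposition 6 shows that the entire dependence on $\Delta_2$ is then optimal in the worst case over features. For large $r$, Gaussian covariates with $d\ge3$, and $n\ge(rd\log r)^3$, it matches (6) with $\log r$ in place of $\log n$. In that regime, coefficients of frozen features contribute to squared width through the square root of their number, while parameters of trainable units contribute linearly, up to logarithms.

## 5 DISCUSSION

In the settings of Equation (5), no selector or calibration method can deliver both coverage over the student class and more than a constant-factor reduction from the honest target-only width. This is consistent with large gains in point prediction. A fitted student may be very accurate even though the target data cannot establish that accuracy. Substantially narrower intervals require an additional assumption, such as a bound on teacher error or a correct frozen representation. The choice between full-network and conditional-head inference therefore affects which uncertainty claims are possible.

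The results have definite limits. The neural lower bounds use Gaussian covariates and spare width, and they do not cover shallow networks with $d\le2$. They are matched only for ReLU students with $n\ge v^2$; for smaller samples we prove the lower bound $cn^{-1/4}$. The partly trainable case retains a logarithmic gap. All coverage guarantees assume a correctly specified student class. Constants are not optimized, so the bounds give no numerical verdict on a particular small network. We report no experiments and make no claim that the minimizations over networks are computationally efficient.

## A INTERVAL CONSTRUCTIONS

### A.1 Target-only interval

We use the minimum-distance principle of Yatracos (1985). For each $k$, let $\widehat f_k$ minimize, to within $1/n$ over $h\in\mathcal F$,
$$\sup_{u\in\mathcal F-\mathcal F}\Big|\frac1n\sum_iA_{ik}\{\delta_{ik}-\operatorname{expit}h(X_i)\}1\{u(X_i)>0\}\Big|.\tag{7}$$
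The interval is centered at $S_{\widehat f}(x)$, with the radius given in Proposition 1.

### A.2 Teacher-centered interval

Let $\mathcal V$ contain the constants and have dimension at most $p$. For $r\ge0$ and $B\ge1$, put
$$\mathcal F=\{h\in\mathcal V+\mathcal N_r:\|h\|_\infty\le B\}.\tag{8}$$
Clip the teacher's logits to $[-B,B]$. This cannot increase $\Delta_2(f)$ for $f\in\mathcal F^K$. Set
$$b=\operatorname{expit}'(B),\quad \tau=2b^2,\quad \pi=\gamma\operatorname{expit}(-B)^K,\quad \nu=\frac{\alpha}{6K(1+1/\pi)},\quad \ell_*=\Big\lceil\frac{1+\tau^{-1}\log n}{\nu}\Big\rceil.$$
Perform the following steps for each $k$.

**Leverage removal.** Start with $\mathcal J_1=\{i:A_{ik}=1\}$. Let $\mathsf H_\ell$ be the orthogonal projector in $\mathbb R^{\mathcal J_\ell}$ onto the evaluation vectors of $\mathcal V+\operatorname{span}(g_k)$. Set $\mathcal J_{\ell+1}=\{i\in\mathcal J_\ell:(\mathsf H_\ell)_{ii}\le\tau\}$. Draw $\ell$ uniformly from $\{1,\dots,\ell_*\}$, retain $\mathcal J_\ell$, and write $\mathsf H=\mathsf H_\ell$. Repeated removal of high-leverage points follows Dunagan & Vempala (2004). The random stopping round lets us dispense with conditions on the features.

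**Discrepancy statistic.** For each $r$-tuple $(E_1,\dots,E_r)$ of subsets of $\mathcal J_\ell$ of the form $\{i:w^\top X_i+c>0\}$, let $U$ consist of the vectors with entries $\sum_j1\{i\in E_j\}a_j(X_i)$, where the $a_j$ are affine. Let $\mathsf P_U$ project onto $(\mathrm{Id}-\mathsf H)U$. With $y_i=\delta_{ik}-\widetilde\lambda_k(X_i)$, define
$$Q=\sum_{i\ne j}\mathsf H_{ij}y_iy_j,\qquad Z_k=Q+\max_U\|\mathsf P_Uy\|^2.$$
The second term is zero when $r=0$.

**Radius.** Put
$$R_k^2=\frac1{n\tau}\Big\{(Z_k)_++\frac{\sqrt p+rd}{\nu}+\frac1{4\tau\nu^2}\Big\}.\tag{9}$$

The final rule intersects $S_g(x)\pm\nu^{-1/2}\sum_kR_k$ with the target-only interval of level $1-\alpha/2$.

## B THEORETICAL RESULTS AND PROOFS

### B.1 Conditions and conventions

The sampling assumptions of Section 3.1 hold throughout. For $B\ge1$ and $\beta\in(0,1)$, call $g$ *$(B,\beta)$-moderate* if $\Pr\{\max_k|g_k(X)|>B\}\le\beta/4$. Positive constants $c,C$ depend at most on $(K,B,\gamma,\alpha,\beta)$. For functions of $X$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the covariate law. For vectors they are Euclidean.

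The lower bounds allow the rule to know the design. They add the same function to all $K$ logits, so they also apply to shared-risk students and to students whose outputs share hidden units, when the teacher has that form. The upper bounds cover these students as submodels of $\mathcal F^K$.

We use three published results.

1. A ReLU architecture with $P$ parameters, $L$ layers, and $U>2$ units has pseudodimension $O(PL\log U)$ (Bartlett et al., 2019, main upper bound).
2. A class bounded by one with pseudodimension at most $v\ge1$ has $L^2$ covering numbers at most $(C/t)^{Cv}$, for $0<t<1$, under every probability measure. A class bounded by one with such covering numbers has expected uniform deviation of sample means at most $C\sqrt{v/n}$ (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1).
3. If at least $m\ge1$ of the numbers $a_j$ satisfy $|a_j|\ge1/2$, and the $\sigma_j$ are independent uniform signs, then $\Pr(|\sum_j\sigma_ja_j|<1/2)\le m^{-1/2}$ (Erdős, 1945).

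### B.2 Trainable students

**Proposition 1 (Target-only benchmark).** *Suppose $\mathcal F-\mathcal F$ has pseudodimension at most $v\ge1$. For every design and every $f\in\mathcal F^K$, the estimator in (7) satisfies*
$$\mathbb E_f|S_{\widehat f}(X_0)-S_f(X_0)|\le C\sqrt{v/n},$$
*where $C$ depends only on $(K,\gamma)$. Hence $S_{\widehat f}(x)\pm C\alpha^{-1}\sqrt{v/n}$ is honest.*

**Theorem 2 (Coverage and width with spare hidden units).** *Let $X\sim N(0,I_d)$ with $d\ge3$, and let $g$ be $(B,\beta)$-moderate. There are $r_0$ and $C$, depending only on $(K,B,\beta)$, such that (4) holds for all $r\ge r_0$, all $n\ge1$, and every rule $I$.*

*The infimum may be restricted to networks with unit-length input weights, biases in $[-1,1]$, and output weights and supremum norm at most $r\rho_n(rd\log r)$ in magnitude. Without this restriction, (4) also holds with SiLU units in place of ReLU units.*

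**Theorem 3 (Coverage and width with spare deep capacity).** *Let $X\sim N(0,I_d)$ with $d\ge1$, and let $g$ be $(B,\beta)$-moderate. There are $L_0$ and $C$, depending only on $(K,B,\beta)$, such that for $L_0\le L\le W$, all $n\ge1$, and every rule $I$,*
$$\operatorname{cvg}_g(I)+\inf_{e\in\mathcal D_{W,L}}\operatorname{cvg}_{g+e}(I)\le1+\beta+\frac{C\operatorname{len}_g(I)}{\rho_n(W^2L^2\log W)}.\tag{10}$$

**Corollary 4 (Optimal width and discrepancy estimation).** *Let $X\sim N(0,I_d)$, set $\beta=1/2-\alpha$, and let $g$ be $(B,\beta)$-moderate. Suppose either*

*(a) $d\ge3$, $H\ge r_0$, $g\in\mathcal N_H^K$, $\mathcal F=\mathcal N_{2H}$, and $v=Hd\log H$; or*

*(b) $L\ge L_0$, $\max(d,L)\le W$, $g\in\mathcal D_{W,L}^K$, $\mathcal F=\mathcal D_{2W,L}$, and $v=W^2L^2\log W$.*

*If $n\ge v^2$, then*
$$\omega_n(g;\mathcal F)\asymp\sqrt{v/n},\qquad \inf_{\widehat\Delta}\sup_{f\in\mathcal F^K}\mathbb E_f|\widehat\Delta-\Delta_1(f)|\asymp\sqrt{v/n}.$$

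### B.3 Frozen and partly trainable students

**Theorem 5 (Honest adaptation to teacher error).** *There is $C=C(K,B,\gamma,\alpha)$ with the following property. Let $\mathcal F$ be given by (8), with $n\ge2$ and $n\ge Cp\log n$. For every teacher and every design, the rule in Appendix A.2 is honest and satisfies (6) for all $f\in\mathcal F^K$.*

**Proposition 6 (Worst-case optimality).** *Let $\mathcal V$ be spanned by the indicators of $p\le n$ equiprobable cells partitioning the covariate space. Let $g=0$, and define $\mathcal F$ by (8). Every honest rule satisfies, for all $t\ge0$,*
$$\sup_{f\in\mathcal F^K:\,\Delta_2(f)\le t}\operatorname{len}_f(I)\ge c\min\Big\{t+\sqrt{\frac{\sqrt p+v}{n}},\ \sqrt{\frac{p+v}{n}}\Big\}\tag{11}$$
*with $v=0$. If also $X\sim N(0,I_d)$, $d\ge3$, $r\ge r_0$, and $n\ge(rd\log r)^3$, then (11) holds with $v=rd\log r$.*

### B.4 Undetectable teacher perturbations

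The first lemma reduces coverage to testing.

**Lemma 7 (Coverage transfer).** *Let $g$ be $(B,\beta)$-moderate and $0<\varepsilon\le1$. Suppose a random function $e$, independent of $X$, satisfies*
$$\operatorname{TV}(P_g^n,\mathbb E_eP_{g+e}^n)\le\beta/4,\qquad \Pr\{|e(X)|<\varepsilon/4\}\le\beta/2.$$
*Then every rule satisfies $\operatorname{cvg}_g(I)+\mathbb E_e\operatorname{cvg}_{g+e}(I)\le1+\beta+C\operatorname{len}_g(I)/\varepsilon$.*

The information about a logit perturbation is weighted by hazards and at-risk probabilities. These weights can vary irregularly with $x$ and destroy orthogonality. The next bound is uniform in them, which also allows perturbations to be added one at a time.

An *atom of size $a$* is a random function $\psi$ with $|\psi|\le1$ and $\|\psi\|\le a$. For a sufficiently large constant $C_K$ depending only on $K$, define
$$\mathfrak b(\psi)=\sup_{\|G\|\le1}\mathbb E\big[\cosh(C_Kn\varepsilon^2a\langle G,\psi\rangle)-1\big]+C_Kn\varepsilon^4\|\mathbb E\psi^2\|^2.\tag{12}$$
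Both expectations are over the atom.

**Lemma 8 (Mixtures of logit perturbations).** *Let $0<\varepsilon\le1$ and $C_Kn\varepsilon^4\le1$. Let $e=\varepsilon\sum_j\sigma_j\psi_j$ be a finite sum with independent atoms and independent uniform signs. For every logit vector $f$ and every design, $V=\operatorname{TV}(P_f^n,\mathbb EP_{f+e}^n)$ satisfies:*

*(i) $2V\le\sum_j\sqrt{\mathfrak b(\psi_j)}$;*

*(ii) $4V^2\le\exp\{\sum_j\mathfrak b(\psi_j)\}-1$ if the atoms are supported on disjoint deterministic sets.*

For shallow networks we use thin ridge functions. Let $\varphi$ be the standard normal density. Partition $[-1,1]$ into $N\ge3$ equal tiles $E_1,\dots,E_N$, and divide each tile into six equal parts. Continuous piecewise linear functions on these parts that vanish outside $E_j$ form a five-dimensional space. We can therefore choose one, $h_j$, with
$$\|h_j\|_\infty=1,\qquad \int h_j(u)u^i\varphi(u)\,du=0\quad(i=0,1,2,3).\tag{13}$$
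Its slopes are at most $6N$ in magnitude. Hence $|h_j|\ge1/2$ on at least $1/12$ of $E_j$, and $h_j$ is a sum of seven ReLU units with coefficients at most $12N$ in magnitude. The *ridge atom* is $\psi(x)=h_j(w^\top x)$, where $j$ is uniform on $\{1,\dots,N\}$ and $w$ is independently uniform on the unit sphere.

**Lemma 9 (Ridge atoms).** *Let $X\sim N(0,I_d)$ with $d\ge3$. The ridge atom has size $N^{-1/2}$ and satisfies $\mathbb E\psi(x)^2\le1/N$ for all $x$. If $0<\theta\le1/16$ and $t=\theta(d-1)\log N$, then*
$$\sup_{\|G\|\le1}\mathbb E\big[\cosh(t\sqrt N\langle G,\psi\rangle)-1\big]\le C\theta^2N^{-2},$$
*where $C$ is an absolute constant.*

### B.5 Proofs

**Proof of Proposition 1.** Fix $k$. Let $Z$ be the supremum of the absolute difference between sample and population means over the functions
$$A_k\{\delta_k-\operatorname{expit}h(X)\}1\{u(X)>0\},\qquad h\in\mathcal F,\ u\in\mathcal F-\mathcal F.$$
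A translate of $\mathcal F$ lies in $\mathcal F-\mathcal F$. Thus both $\operatorname{expit}\circ\mathcal F$ and the indicator class have pseudodimension at most $v$. Multiplying their covering numbers gives $\mathbb EZ\le C\sqrt{v/n}$.

At $h=f_k$ all population means vanish, so (7) is at most $Z$. Treating $\widehat\lambda_k=\operatorname{expit}\widehat f_k$ as fixed, we obtain
$$\sup_u\big|\mathbb E[A_k(\lambda_k-\widehat\lambda_k)(X)1\{u(X)>0\}]\big|\le2Z+1/n.$$
Taking $u=\pm(f_k-\widehat f_k)$ gives $\mathbb E[A_k|\lambda_k-\widehat\lambda_k|(X)]\le4Z+2/n$. Telescoping the product in (1) gives
$$|S_f-S_{\widehat f}|(x)\le\sum_k|\lambda_k-\widehat\lambda_k|(x)\prod_{j<k}\{1-\lambda_j(x)\}\le\gamma^{-1}\sum_k|\lambda_k-\widehat\lambda_k|(x)\Pr(A_k=1\mid X=x).$$
Taking expectations proves the risk bound, and Markov's inequality gives coverage. □

**Proof of Lemma 7.** The function $s\mapsto S_{g+s}(x)$ is decreasing. If $\max_k|g_k(x)|\le B$, its derivative is bounded away from zero on $[-1,1]$. Hence
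$$\Pr\{|S_{g+e}(X_0)-S_g(X_0)|<c\varepsilon\}\le3\beta/4.\tag{14}$$
Let $\mathcal E$ be the event that $I(X_0)$ contains a point at distance at least $c\varepsilon$ from $S_g(X_0)$. This event does not involve $e$. By (14) and the total variation bound,
$$\mathbb E_e\operatorname{cvg}_{g+e}(I)\le3\beta/4+\mathbb E_e\Pr\nolimits_{g+e}(\mathcal E)\le\beta+\Pr\nolimits_g(\mathcal E).$$
On $\mathcal E$, the interval either misses $S_g(X_0)$ or has length at least $c\varepsilon$. Thus $\Pr_g(\mathcal E)\le1-\operatorname{cvg}_g(I)+\operatorname{len}_g(I)/(c\varepsilon)$. □

**Proof of Lemma 8.** The censoring factors cancel from likelihood ratios. Therefore $dP_{f+u}/dP_f=\mathcal L\{u(X)\}$, where
$$\mathcal L(s)=\prod_k\left[\frac{\exp(s\delta_k)}{1+\lambda_k(X)\{\exp(s)-1\}}\right]^{A_k}.$$
We have $\mathcal L(0)=1$, and the first two derivatives of $\log\mathcal L$ are bounded by $K$. So $|\mathcal L'|$ and $|\mathcal L''|$ are bounded on $[-1,1]$ by constants depending only on $K$. For one signed atom, write
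$$D=\mathcal L(\varepsilon\sigma\psi)-1=\varepsilon\sigma\psi\xi+R,\qquad \xi=\mathcal L'(0).$$
Then $|\xi|\le K$, $|D|\le C\varepsilon|\psi|$, and $|R|\le C\varepsilon^2\psi^2$. Let primes denote an independent copy of $(\sigma,\psi)$, evaluated at the same observation. Then
$$\Lambda:=\mathbb E_f(DD')=\varepsilon\sigma'\langle\mathbb E_f(D\xi\mid X),\psi'\rangle+\varepsilon\sigma\langle\mathbb E_f(R'\xi\mid X),\psi\rangle+\mathbb E_f(RR').$$
Call the three terms $\Lambda_1,\Lambda_2,\Lambda_3$. The function $\mathbb E_f(D\xi\mid X)$ has norm at most $C\varepsilon a$ and does not depend on $(\sigma',\psi')$. Averaging over that pair bounds $\mathbb E\exp(3n\Lambda_1)-1$ by the first term of (12). The same argument applies to $\Lambda_2$.

For the third term, $3n|\Lambda_3|\le Cn\varepsilon^4\langle\psi^2,\psi'^2\rangle\le1$. Using $\exp(y)\le1+2|y|$ for $|y|\le1$ bounds $\mathbb E\exp(3n\Lambda_3)-1$ by the second term of (12). By convexity,
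$$\mathbb E\exp(n\Lambda)\le\tfrac13\sum_i\mathbb E\exp(3n\Lambda_i)\le1+\mathfrak b(\psi).\tag{15}$$
The chi-square divergence of $\mathbb EP^n_{f+\varepsilon\sigma\psi}$ from $P_f^n$ equals $\mathbb E(1+\Lambda)^n-1$. Since $1+\Lambda\ge0$, it is at most $\mathfrak b(\psi)$. Total variation is therefore at most $\sqrt{\mathfrak b(\psi)}/2$, for every $f$.

For (i), condition on the first $j-1$ signed atoms and absorb them into $f$. By convexity of total variation, adding atom $j$ changes the mixture by at most $\sqrt{\mathfrak b(\psi_j)}/2$. Sum over $j$.

For (ii), disjoint supports make the likelihood ratio minus one equal to $\sum_jD_j$. The corresponding inner product is a sum of independent terms, each satisfying (15). The chi-square divergence is thus at most $\prod_j\{1+\mathfrak b(\psi_j)\}-1$. □

**Proof of Lemma 9.** Each tile has Gaussian probability at most $2\varphi(0)/N\le1/N$, and $\sum_j|h_j|\le1$. This proves the first two claims.

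*Step 1: correlations between atoms.* Fix $\psi'=h_{j'}(w'^\top x)$ and a direction $w\ne\pm w'$. Put $z=w^\top w'$, $s=\sqrt{1-z^2}$, and $\kappa_j=N\langle h_j(w^\top\cdot),\psi'\rangle$. The two facts just stated give $\sum_j|\kappa_j|\le1$. Define
$$m_j(u)=\mathbb E\{h_j(w^\top X)\mid w'^\top X=u\}=\int h_j(a)\,s^{-1}\varphi\{(a-zu)/s\}\,da.$$
Since $\int|\varphi^{(4)}|\le\sqrt{24}<5$, we have $\sum_j|m_j^{(4)}(u)|\le5(z/s)^4$ for every $u$. In
$$\kappa_j=N\int h_{j'}(u)m_j(u)\varphi(u)\,du,$$
Equation (13) lets us subtract from $m_j$ its cubic Taylor polynomial at an endpoint of $E_{j'}$. On that tile, the remainder is at most $\frac16(2/N)^3\int_{E_{j'}}|m_j^{(4)}|$. Summing over $j$ gives $\sum_j|\kappa_j|\le\frac56(2/N)^4(z/s)^4$. Thus
$$\sum_j|\kappa_j|\le y^2,\qquad y=\min\Big\{1,\frac{4z^2}{N^2s^2}\Big\}.\tag{16}$$

*Step 2: correlations with an arbitrary function.* Let $\bar\psi=\sqrt N\psi$, $\|G\|\le1$, and $m\ge1$. Put $F(\psi)=\langle G,\bar\psi\rangle^m$ and $M=\mathbb EF^2$. In the $m$-fold tensor product, $M=\langle G^{\otimes m},\mathbb E[F\bar\psi^{\otimes m}]\rangle$. Cauchy–Schwarz and $2|FF'|\le F^2+F'^2$ give
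$$M^2\le\mathbb E\big[FF'\langle\bar\psi,\bar\psi'\rangle^m\big]\le M\sup_{\psi'}\mathbb E_\psi|\langle\bar\psi,\bar\psi'\rangle|^m.$$
By (16), the last expectation is at most $N^{-1}\mathbb Ey^{2m}$. Summing the power series of $\cosh$ yields
$$\mathbb E[\cosh(t\langle G,\bar\psi\rangle)-1]\le N^{-1}\mathbb E[\cosh(ty)-1]\le\frac{t^2}{2N}\mathbb E[y^2\exp(ty)].\tag{17}$$

*Step 3: averaging over directions.* Concavity of the logarithm gives $\min(1,x/x_0)\le\log(1+x)/\log(1+x_0)$ for $x\ge0$ and $x_0>0$. Take $x=z^2/s^2$ and $x_0=N^2/4$. Since $1+N^2/4\ge N$, we obtain $y\le2\log(1/s)/\log N$. Hence $\exp(ty)\le s^{-(d-1)/8}$.

Considering $z^2\ge1/2$ and $z^2<1/2$ separately, and using $N\ge3$ in the second case, gives
$$y^2\le4z^4\min\Big\{1,\Big(\frac4{N^2s^2}\Big)^2\Big\}\le4z^4\Big(\frac4{N^2s^2}\Big)^{3/4}.$$
Because $d\ge3$, we have $s^{-3/2}\le s^{-3(d-1)/4}$. Also, $z^2$ has the beta distribution with parameters $1/2$ and $(d-1)/2$. With $\mathsf B$ denoting the beta function,
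$$\mathbb E[y^2\exp(ty)]\le CN^{-3/2}\,\mathbb E[z^4s^{-7(d-1)/8}]=CN^{-3/2}\frac{\mathsf B\{5/2,(d-1)/16\}}{\mathsf B\{1/2,(d-1)/2\}}\le\frac{C}{N^{3/2}d^2}.$$
The last step uses $\mathsf B(a,x)\asymp x^{-a}$ for fixed $a$ and $x\ge1/8$. Thus (17) is at most $C\theta^2N^{-5/2}\log^2N\le C\theta^2N^{-2}$. □

**Proof of Theorem 2.** Let $M_1=16/\beta$, and let the integer $M_2=M_2(\beta)$ be chosen below. Put $N=\lfloor r/(7M_2)\rfloor$. Take $r_0$ large enough that $N\ge4\sqrt{M_1}$ and $N\log N\asymp r\log r$. With independent ridge atoms and signs, set
$$e=\varepsilon\sum_{j=1}^{M_2N}\sigma_j\psi_j,\qquad \varepsilon=c_1\rho_n(Nd\log N).$$
Then $e\in\mathcal N_r$. Its output weights are at most $12N\varepsilon$ in magnitude, and $\|e\|_\infty\le M_2N\varepsilon$. The stated restrictions therefore hold if $c_1\le1/2$.

*The perturbation affects most patients.* Since $\mathbb E\|X\|^2=d$ and $\mathbb E\|X\|^{-2}=1/(d-2)$, Markov's inequality gives $d/M_1\le\|X\|^2\le M_1d$ except with probability $4/M_1=\beta/4$. Fix $x$ in this range. The density of $w^\top x$ at $u$ is
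$$\frac{(1-u^2/\|x\|^2)^{(d-3)/2}}{\|x\|\,\mathsf B\{1/2,(d-1)/2\}}.$$
For $|u|\le M_1^{-1/2}$ we have $u^2/\|x\|^2\le1/d$, so this density is at least $cM_1^{-1/2}$ with $c$ absolute. The tiles inside this range have total length at least $M_1^{-1/2}$. It follows that $\Pr\{|\psi(x)|\ge1/2\}\ge q_0/N$ for some $q_0=q_0(\beta)>0$.

The number of indices with $|\psi_j(x)|\ge1/2$ is binomial with mean at least $M_2q_0$. Chebyshev's inequality, followed by Erdős's inequality for the signs, gives
$$\Pr\{|e(x)|<\varepsilon/2\}\le\frac4{M_2q_0}+\sqrt{\frac2{M_2q_0}}.$$
Choose $M_2$ to make this at most $\beta/4$. Then $\Pr\{|e(X)|<\varepsilon/2\}\le\beta/2$.

*The perturbation cannot be detected.* We have $n\varepsilon^2/N\le c_1^2d\log N$ and $n\varepsilon^4\le c_1^4$. For small $c_1$, Lemma 9 applies with $t=C_Kn\varepsilon^2/N$ and $\theta\le\frac32C_Kc_1^2$. It gives $\mathfrak b(\psi_j)\le Cc_1^4N^{-2}$. By Lemma 8(i),
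$$\operatorname{TV}(P_g^n,\mathbb EP_{g+e}^n)\le CM_2c_1^2\le\beta/8$$
once $c_1$ is small enough. Lemma 7 now proves (4).

*SiLU units.* The function $\operatorname{SiLU}(Mu)/M$ converges uniformly to $u_+$ as $M\to\infty$. Replacing each unit by this function gives a SiLU network $e_M$, with $\|e_M-e\|_\infty\to0$ uniformly over the draws. The bound on $\mathcal L'$ in the proof of Lemma 8 gives $\operatorname{TV}(P_{g+e}^n,P_{g+e_M}^n)\le Cn\|e_M-e\|_\infty$. For large $M$, $e_M$ satisfies both hypotheses of Lemma 7. □

**Proof of Theorem 3.** Let $q$ be a power of two, let $8\le\ell\le q$, and put $m=q^2\ell$. Choose $R=R(\beta)$ with $\Pr(|X^{(1)}|\ge R)\le\beta/4$, where $X^{(1)}$ is the first covariate. Divide $[-R,R)$ into $m$ equal half-open cells.

*The mixture.* On cell $j$, let $u\in[0,1)$ be the relative position of $x^{(1)}$, with binary digits $u_i$. For $a\in\{0,1\}^{\ell\log_2q}$, define $\chi_{j,a}(x)=(-1)^{\sum_ia_iu_i}$ on cell $j$ and zero elsewhere. For fixed $j$, these $q^\ell$ Walsh functions are orthogonal under Lebesgue measure, with squared norm $2R/m$. Apply Bessel's inequality to $\varphi\cdot\mathbb E(G\mid X^{(1)})$. For $\|G\|\le1$, this gives
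$$\sum_a\langle G,\chi_{j,a}\rangle^2\le2R\varphi(0)/m\le R/m.$$
Let $\psi_j=\chi_{j,a_j}$, with independent uniform $a_j$. These atoms have size $\sqrt{R/m}$. Expanding $\cosh$ and using $\sum_ax_a^{2i}\le(\sum_ax_a^2)^i$ gives
$$\sum_j\mathfrak b(\psi_j)\le mq^{-\ell}\exp(C_Kn\varepsilon^2R/m)+C_Kn\varepsilon^4.$$
Take $\varepsilon=c_1\rho_n(m\ell\log q)$ with $C_Kc_1^2R\le1/2$. The right side is at most $q^{3-\ell/2}+C_Kc_1^4\le q^{-1}+C_Kc_1^4$. For large $q$ and small $c_1$, Lemma 8(ii) bounds the total variation distance for $e=\varepsilon\sum_j\sigma_j\psi_j$ by $\beta/8$. Also, $|e(X)|=\varepsilon$ except with probability $\beta/4$.

*Network realization.* We first allow threshold gates $1\{y\ge t\}$ as well as ReLU gates. Values can be carried between layers using $y=y_+-(-y)_+$. For $y\in[0,1)$ and a base $b\le q$, the thresholds $1\{y\ge i/b\}$, $1\le i<b$, form a *digit step*. Every function of the digit $\lfloor by\rfloor$ is affine in these thresholds. The remainder $by-\lfloor by\rfloor$ is affine in them and $y$.

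1. Apply digit steps in bases $\ell,q,q$ to $(x^{(1)}+R)/(2R)$. This gives the cell index $j=(j_1,j_2,j_3)$ and the position $u$. Retain the at most $3q$ threshold values.

2. Encode $(\sigma_j,a_j)$ as a number $y_j\in[0,1)$ with $\ell+1$ base-$q$ digits. Retrieve it through
$$y_j=\sum_{0\le i_1<\ell}\ \sum_{0\le i_2<q}\big(y_{(i_1,i_2,j_3)}+1\{j_1=i_1\}+1\{j_2=i_2\}-2\big)_+.$$
Each argument is affine in the retained thresholds. One layer for each $i_1$, with a running sum, computes this expression.

3. Apply digit steps to $y_j$ and $u$, obtaining $\log_2q$ bits of each at a time. Initialize a parity bit to $(1-\sigma_j)/2$. Multiply corresponding bits using $(a_i+u_i-1)_+$, and add the products to the current parity. The sum $s$ is an integer at most $1+\log_2q$. Its parity is $1\{s\ge1\}-1\{s\ge2\}+\cdots$, an expression that lies in $\{0,1\}$ for every real input.

4. Let $\varpi$ be the final parity and $\iota=1\{x^{(1)}\ge-R\}-1\{x^{(1)}\ge R\}$. Output $\varepsilon\{\iota-2(\varpi+\iota-1)_+\}=e(x)$.

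Now replace each threshold by the two-unit ramp $\{(y-t+h)_+-(y-t)_+\}/h$. The resulting ReLU network $e_h$ has width at most $C_0q$ and depth at most $C_0\ell$, for an absolute constant $C_0$. At each fixed $x$, induction over the gates shows that $e_h(x)=e(x)$ for all sufficiently small $h$. The mixture has finitely many members, so one $h$ gives $\Pr\{e_h(X)\ne e(X)\}\le\beta/(8n)$ for all of them. This changes each $n$-sample law by at most $\beta/8$ in total variation. Thus $e_h$ satisfies the hypotheses of Lemma 7.

Finally, let $q$ be the largest power of two not exceeding $W/C_0$, and set $\ell=\lfloor L/(2C_0)\rfloor$. For $L_0\le L\le W$ with $L_0$ large, we have $8\le\ell\le q$, $e_h\in\mathcal D_{W,L}$, and $m\ell\log q\asymp W^2L^2\log W$. □

**Proof of Corollary 4.** Placing the teacher and the perturbation side by side shows that $g+e\in\mathcal F^K$. For an honest rule, the left side of (4), with $r=H$, or of (10) is at least $2-2\alpha=1+2\beta$. Hence $\operatorname{len}_g(I)\ge c\rho_n(v)=c\sqrt{v/n}$. The difference class lies in $\mathcal N_{4H}$ or $\mathcal D_{4W,L}$ and has pseudodimension $O(v)$. Proposition 1 gives the matching width.

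The triangle inequality and Proposition 1 also bound the risk of $\Delta_1(\widehat f)$ by $C\sqrt{v/n}$. Conversely, (14) and Markov's inequality show that $\Delta_1(g+e)\ge c\varepsilon/4$ with probability at least $1-\beta$, while $\Delta_1(g)=0$. Consider the test that rejects when $\widehat\Delta\ge c\varepsilon/8$. Its two error probabilities, under $P_g^n$ and the mixture, sum to at least $1-\beta/4$. The probabilities of an estimation error of at least $c\varepsilon/8$ therefore sum to at least $1-5\beta/4\ge3/8$. Since $\varepsilon\asymp\sqrt{v/n}$, the lower bound follows. □

**Proof of Theorem 5.** Fix $k$ and condition on $(X_i,A_{ik})_{i\le n}$. For $i\in\mathcal J_1$, write $y_i=\mu_i+\zeta_i$, where $\mu_i=(\lambda_k-\widetilde\lambda_k)(X_i)$. The $\zeta_i$ are independent centered Bernoulli variables. All sets $\mathcal J_\ell$ and projectors are fixed under this conditioning.

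*Step 1: most removal rounds are usable.* Put $s_\ell=\sum_{i\in\mathcal J_\ell}\mu_i^2$. Call round $\ell$ bad if $s_\ell>1$ and $s_{\ell+1}<(1-\tau)s_\ell$. The sequence $s_\ell$ is nonincreasing and $s_1\le n$, so there are at most $1+\tau^{-1}\log n$ bad rounds. The chosen round is therefore bad with probability at most $\nu$. Since $\operatorname{tr}\mathsf H_\ell\le p+1$, at most $\ell_*(p+1)/\tau$ patients are removed. The sample-size assumption makes this at most $\nu n$.

*Step 2: the statistic bounds the retained error.* Fix a round and restrict all vectors to $\mathcal J_\ell$. The matrix $\mathsf H-\operatorname{diag}\mathsf H$ has operator norm at most one and squared Frobenius norm at most $p+1$. The linear and quadratic parts of $Q$ in $\zeta$ are uncorrelated. Thus
$$\mathbb EQ=\|\mathsf H\mu\|^2-\sum_i\mathsf H_{ii}\mu_i^2,\qquad \operatorname{Var}Q\le\|\mu\|^2+p.\tag{18}$$
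Suppose the round is not bad. If $\|\mu\|^2\le1$, then $\|\mu\|^2\le nR_k^2$ directly from (9). Otherwise, indices with leverage above $\tau$ carry at most a fraction $\tau$ of $\|\mu\|^2$. Hence $\sum_i\mathsf H_{ii}\mu_i^2\le2\tau\|\mu\|^2$.

Let $u_i=(f_k-g_k)(X_i)$. The activation patterns of $f_k$ specify a space $U_*$ with $u\in\operatorname{range}(\mathsf H)+U_*$. By the mean value theorem, $\mu_i=a_iu_i$ with $b\le a_i\le1/4$. Therefore
$$\|\mathsf H\mu\|^2+\|\mathsf P_{U_*}\mu\|^2\ge\frac{\langle\mu,u\rangle^2}{\|u\|^2}\ge16b^2\|\mu\|^2=8\tau\|\mu\|^2.$$
Using $\|\mathsf P_{U_*}y\|^2\ge\frac12\|\mathsf P_{U_*}\mu\|^2-\|\mathsf P_{U_*}\zeta\|^2$, we obtain
$$Z_k\ge2\tau\|\mu\|^2-|Q-\mathbb EQ|-\|\mathsf P_{U_*}\zeta\|^2.$$
Since $\dim U_*\le r(d+1)$, the two subtracted terms have total expectation at most $\|\mu\|+\sqrt p+rd$. Markov's inequality and $\|\mu\|/\nu\le\tau\|\mu\|^2+1/(4\tau\nu^2)$ show that $\|\mu\|^2\le nR_k^2$ with probability at least $1-\nu$.

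*Step 3: coverage for a new patient.* By Steps 1 and 2, with probability at least $1-2\nu$, at most $2\nu n$ patients satisfy
$$A_{ik}|\lambda_k-\widetilde\lambda_k|(X_i)>R_k/\sqrt\nu.$$
Now remove the conditioning. The variables on the left are independent and identically distributed. Their empirical distribution function is uniformly within $\nu$ of its population counterpart, except with probability $2\exp(-2n\nu^2)$ (Massart, 1990). The sample-size assumption makes this at most $\nu$.

Thus, with probability at least $1-3\nu$, the population probability of the displayed event, at the realized $R_k$, is at most $3\nu$. Since $\Pr(A_k=1\mid X)\ge\pi$,
$$\Pr\{|\lambda_k-\widetilde\lambda_k|(X_0)>R_k/\sqrt\nu\}\le3\nu(1+1/\pi)=\frac{\alpha}{2K}.$$
The inequality $|S_f-S_g|\le\sum_k|\lambda_k-\widetilde\lambda_k|$ gives coverage $1-\alpha/2$ for the teacher-centered interval. Its intersection with the target-only interval is honest.

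*Step 4: width.* Sauer's lemma bounds the number of spaces $U$ by $(n+1)^{r(d+1)}$. The unit ball in the range of each $\mathsf P_U$ has a $1/2$-net of size at most $5^{r(d+1)}$. Hoeffding's inequality and a union bound give $\mathbb E\max_U\|\mathsf P_U\zeta\|^2\le Crd\log n$. Together with (18) and $\mathbb E\|\mu\|^2\le n\Delta_2(f)^2$, this yields
$$\mathbb ER_k^2\le C\Big\{\Delta_2(f)^2+\frac{\sqrt p+rd\log n}{n}\Big\}.$$
Jensen's inequality gives the first bound in (6).

For the second bound, it suffices by Proposition 1 to bound the pseudodimension of $\mathcal V+\mathcal N_{2r}$. It is at most $p$ when $r=0$. For $r\ge1$, put $p'=p+2r(d+1)$. On $m\ge p'$ points there are at most $\{3m/(d+1)\}^{2r(d+1)}$ activation patterns. For each pattern, the evaluation vectors lie in a linear space of dimension at most $p'$. They produce at most $(3m/p')^{p'}$ sign patterns against fixed thresholds. The product of these counts is below $2^m$ once $m\ge C\{p+rd\log(r+2)\}$. □

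**Proof of Proposition 6.** Put $\beta=1/2-\alpha$, and let $\psi_j$ be the indicator of cell $j$. This is a deterministic atom of size $p^{-1/2}$. With $\varepsilon=c_1p^{1/4}/\sqrt n$ and small $c_1$,
$$\sum_j\mathfrak b(\psi_j)\le p\{\cosh(C_Kc_1^2/\sqrt p)-1\}+C_Kc_1^4p/n\le Cc_1^4.$$
Lemmas 8(ii) and 7 give $\operatorname{len}_g(I)\ge cp^{1/4}/\sqrt n$. Under the additional assumptions, the perturbations in Theorem 2 have supremum norm at most $r\rho_n(rd\log r)\le1\le B$. They belong to $\mathcal F$, so $\operatorname{len}_g(I)\ge c\sqrt{rd\log r/n}$ as well.

Next take $\varepsilon=c_1\min\{t,\sqrt{p/n}\}$, and let every coordinate of $f^\sigma$ equal $\varepsilon\sum_j\sigma_j\psi_j$. For small $c_1$, we have $f^\sigma\in\mathcal F^K$ and $\Delta_2(f^\sigma)\le t$. By the bound on $\mathcal L'$, flipping one sign gives a one-observation chi-square divergence of at most $C\varepsilon^2/p$. The corresponding $n$-sample laws are thus within $\beta$ in total variation for small $c_1$.

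Average over uniform $\sigma$, and consider flipping the sign of the cell containing $X_0$. Honesty implies that $I(X_0)$ contains both possible survival probabilities for that cell with probability at least $1-2\alpha-\beta=\beta$. These probabilities differ by at least $c\varepsilon$. Hence $\max_\sigma\operatorname{len}_{f^\sigma}(I)\ge c\min\{t,\sqrt{p/n}\}$. The maximum of the lower bounds obtained has the order of the right side of (11). □
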